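# The Cost of Input Perturbation for Private Maximal Information Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

The Maximal Information Coefficient (MIC) can be released privately by perturbing the statistic itself, or by perturbing the counts from which it is computed. We ask whether any mechanism of the second kind can match the first, and show that none can. Consider $n$ points on a sufficiently fine lattice of polynomial size, and grids with at most $B$ cells, where $B\log B\lesssim\varepsilon n$. Output perturbation has error $O(\log n/(\varepsilon n))$, whereas the optimal error of input perturbation is $B/(\varepsilon n)$ up to logarithmic factors. The lower bound covers all noisy additive sketches, pan-private algorithms, and robust shuffle protocols, even when one variable is binary. Its proof uses a new XOR lemma for algorithms with private state. We also show that the existing input-perturbation mechanism, MICr-Geom, is not $\varepsilon$-differentially private, and we give a polynomial-time replacement.

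## 1 Introduction

MIC scores the dependence between two numeric variables by searching for the grid under which they share the most information (Reshef et al., 2011; 2016). The search is limited to grids with at most $B$ cells, and $B=n^{0.6}$ is the customary choice for $n$ points.

Lazarsfeld, Johnson, and Adeniran (2022) introduced differentially private versions of MIC, based on an approximation called MICr. Their MICr-Lap mechanism adds noise to the final score. Their MICr-Geom mechanism adds noise to cell counts and then searches over grids. They regarded the two approaches as having "equal potential" and compared these two designs experimentally.

Perturbing the input has a real advantage. Noisy counts can be updated as records arrive, so nobody has to keep the raw data. There are also many ways to choose the counts, the noise, and the correction for bias. This raises a question that comparing two designs cannot settle: *how accurate is the best possible input-perturbation mechanism for MIC?*

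We answer this question up to logarithmic factors. Every such mechanism loses a factor of about $B$ relative to output perturbation, and a tree of noisy counts loses no more. For one grid fixed in advance and constant $\varepsilon$, the loss is only $\sqrt B$, because the bias caused by the noise can be removed. Once the grid is chosen from the data, no method can remove it.

For $B=n^{0.6}$ and constant $\varepsilon$, ignoring logarithms, output perturbation has error $n^{-1}$. The optimal error of input perturbation is $n^{-0.7}$ for a fixed grid and $n^{-0.4}$ for MIC.

## 2 Preliminaries

### 2.1 Datasets and Grids

Logarithms are base 2, and $[N]=\{0,\dots,N-1\}$. A dataset $D$ is a sequence of $n$ points in the plane, with repetitions allowed. A $k\times\ell$ grid $G$, where $k,\ell\ge2$, divides the $y$-axis into $k$ intervals and the $x$-axis into $\ell$ intervals.

Let $a_{ij}$ be the cell counts, with row sums $a_{i*}$ and column sums $a_{*j}$, and put $\psi(x)=x\log x$. The empirical mutual information satisfies
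$$
nI(D|_G)=\sum_{i,j}\psi(a_{ij})-\sum_i\psi(a_{i*})-\sum_j\psi(a_{*j})+\psi(n).\tag{1}
$$
Its normalized version is $I^\star(D|_G)=I(D|_G)/\log\min\{k,\ell\}$.

### 2.2 The MIC and MICr Statistics

For an integer $B\ge4$, $\mathrm{MIC}(D,B)$ is the maximum of $I^\star(D|_G)$ over grids with at most $B$ cells.

The statistic $\mathrm{MICr}(D,L,B,c)$ also takes a public rectangle $L$ containing the data and a positive integer $c$. For $k\le\ell$, its *master grid* divides $L$ into $\ell$ equal columns and $c\ell$ equal rows. The only $k\times\ell$ grids searched are those obtained by merging consecutive master rows. For $k>\ell$, the axes exchange roles. The dynamic program OptimizeAxis of Reshef et al. (2011) computes MICr in polynomial time.

When $y\in\{0,1\}$, we call $y$ the *label*. A column with $a$ zeros and $b$ ones has *cost*
$$
C(a,b)=\psi(a+b)-\psi(a)-\psi(b).
$$
Two rows separating the labels are always optimal. Hence, if the label totals are $n_0$ and $n_1$,
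$$
n\,\mathrm{MIC}(D,B)=C(n_0,n_1)-\min\sum_j C(a_j,b_j),\tag{2}
$$
where the minimum is over partitions into at most $\lfloor B/2\rfloor$ columns. In this case dynamic programming computes MIC exactly in polynomial time.

### 2.3 Differential Privacy

Two distributions are *$(\varepsilon,\delta)$-close* if each gives every event at most $e^\varepsilon$ times the probability given by the other, plus $\delta$. An algorithm is $(\varepsilon,\delta)$-DP if replacing one point leaves its output distribution $(\varepsilon,\delta)$-close. We omit $\delta$ when it is zero.

Throughout, $0<\varepsilon\le1$. By group privacy, replacing $\lfloor1/\varepsilon\rfloor$ points gives $(1,e\delta/\varepsilon)$-close distributions. An algorithm has *error $\eta$* for a statistic if, on every dataset in its domain, it is within $\eta$ of that statistic with probability at least $3/4$.

The increments of $\psi$ on $\{0,\dots,n\}$ lie in $[0,\log(en)]$. Replacing a point therefore changes each sum in (1) by at most $\log(en)$. So MIC and MICr have sensitivity at most $3\log(en)/n$, and the Laplace mechanism (Dwork et al., 2006) has error
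$$
O\big(\log n/(\varepsilon n)\big)\tag{3}
$$
for both, as Lazarsfeld et al. observed.

### 2.4 Input Perturbation

**Definition 1 (Sketch mechanism).** A sketch mechanism chooses, independently of the data, a map $\phi$ from points to an abelian group and a noise element $Z$. It forms
$$
W=Z+\sum_{i=1}^n\phi(d_i)
$$
and outputs a randomized function of $(\phi,W)$. It is $(\varepsilon,\delta)$-private if $(\phi,W)$ is $(\varepsilon,\delta)$-DP.

This allows any collection of histograms, hashing, correlated noise, and arbitrary post-processing. Our lower bounds hold for a still larger class.

**Definition 2 (State privacy).** Consider an algorithm that reads the points once, computes its state $W_t$ from $W_{t-1}$, $d_t$, and fresh randomness, and computes its output from $W_n$. It is $(\varepsilon,\delta)$-state-private if each individual $W_t$ with $t\ge n/2$ is $(\varepsilon,\delta)$-DP. Its time and memory are unrestricted.

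A private sketch is state-private, since each partial sum can be obtained by sketching a padded dataset and subtracting the padding. Pan-private algorithms (Dwork et al., 2010b; Amin et al., 2020) are state-private by definition. So are shuffle protocols that stay private whenever at least half the users participate (Balcer et al., 2021). For these, the state is the public randomness together with the multiset of messages sent so far.

## 3 MICr-Geom Mechanism

MICr-Geom adds two-sided geometric noise with parameter $e^{-\varepsilon/2}$ (Ghosh et al., 2012) to each master count and clamps it to $[0,n]$. It then performs the MICr search on the noisy matrices.

Let $J$ be the number of independently noised matrices. Whether one is drawn for each master grid or for each pair $(k,\ell)$, we have $\lfloor B/2\rfloor-1\le J\le B^2$. Each matrix is $\varepsilon$-DP, and the published proof concludes that the mechanism is $\varepsilon$-DP because it returns only one score. However, that score is a maximum, so it carries information about all $J$ matrices.

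**Theorem 1.** *Fix $\varepsilon$ and $c$, and let $B=o(\sqrt n)$. The least $\varepsilon'$ for which MICr-Geom is $\varepsilon'$-DP satisfies*
$$
J\varepsilon/2-o(1)\le\varepsilon'\le J\varepsilon .
$$
*In particular, the mechanism is not $\varepsilon$-DP when $B\ge8$ and $n$ is large.*

The proof appears in Appendix A. It uses a rare event, so it does not exclude useful guarantees with $\delta>0$. It does not affect MICr-Lap. Dividing $\varepsilon$ by $J$ restores privacy, at the price of much larger noise.

## 4 Lower Bounds

### 4.1 MIC Statistic

Our main result limits every possible redesign.

**Theorem 2.** *There are absolute constants $\kappa>0$ and $B_0$ with the following property. Suppose that*
$$
B\ge B_0,\qquad \varepsilon n\ge320B\log B,\qquad \delta\le\frac{\varepsilon}{100B},\qquad N\ge B^5.
$$
*Then every $(\varepsilon,\delta)$-state-private algorithm for $\mathrm{MIC}(\cdot,B)$ on $[N]\times\{0,1\}$ has error at least*
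$$
\kappa\cdot\frac{B}{\varepsilon n}\cdot\frac{\log\big(\varepsilon n/(B\log B)\big)}{\sqrt{\log B}} .
$$

The proof, in Appendix B, places about $B/4$ gadgets side by side. In each gadget, the best grid takes the cheaper of two cuts. This choice puts a corner in the cost, viewed as a function of the number of small groups of points to the left of a threshold. Because of the corner, the average cost depends noticeably on whether that number is even or odd.

The threshold is revealed one binary digit at a time. Each group must be absorbed into the private state just before the digit that decides whether it counts. The next result shows that a constant fraction of the information about the parities is lost at every digit.

**Theorem 3 (XOR lemma for private states).** *Let $u_1,\dots,u_r\in\{0,1\}^K$ and $v_1,\dots,v_r\in\{0,1\}$ be independent and uniform. Let $W^0$ be independent of them, and let $W^j$ be computed from $(W^{j-1},u_j,v_{<j})$ and fresh randomness.*

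*Suppose that, for all fixed $u_{\le j}$ and $v_{<j}$, flipping one coordinate of $u_j$ leaves the distribution of $W^j$ $(\varepsilon_0,\delta_0)$-close. Then $p=\bigoplus_j v_ju_j$ satisfies*
$$
K-H(p\mid W^r,v)\le K\Big(\big(1-\tfrac12e^{-\varepsilon_0}\big)^r+\delta_0\Big).
$$

Thus, for constant $\varepsilon_0$ and small $\delta_0$, $O(\log K)$ digits hide all $K$ parities jointly. The order matters. If each $v_j$ arrived before $u_j$, the algorithm could maintain $p$ masked by one biased bit per coordinate, and it would retain $\Omega(K)$ bits for every $r$.

### 4.2 MICr Statistic

MICr does not optimize its finer axis, so the preceding construction does not apply to it. A simpler one shows that input perturbation still cannot match MICr-Lap.

**Theorem 4.** *Let $B$ be sufficiently large, $\varepsilon n\ge2B$, and $\delta\le\varepsilon/(100B)$. For every $L$ and $c$, every $(\varepsilon,\delta)$-state-private algorithm for MICr has error*
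$$
\Omega\big(\sqrt B\,\log(\varepsilon n/B)/(\varepsilon n)\big).
$$
*The same holds for $I^\star(\cdot|_G)$ for a fixed $2\times\lfloor B/2\rfloor$ grid $G$.*

Appendix C proves this by encoding a Hamming distance.

## 5 Sketch Mechanisms

### 5.1 A Fixed Grid

Geometric noise admits an exact bias correction (Ghazi et al., 2022; Hillebrand et al., 2026). Applying this known correction to (1) gives the following benchmark.

**Proposition 5.** *For fixed $\varepsilon$ and any fixed grid $G$ with at most $B$ cells, an $\varepsilon$-private sketch estimates $I^\star(D|_G)$ with error $O(\sqrt B\log n/n)$.*

### 5.2 MIC-Tree and MICr-Tree Mechanisms

To serve all grids with one privacy budget, we use the standard dyadic decomposition of rectangles.

**Mechanism 1 (MIC-Tree).** Let the domain be $[N]^2$, where $N=2^d\ge2$.

1. Count the points in every product of two dyadic intervals. Add independent Laplace noise of scale $2(d+1)^2/\varepsilon$ to each count.
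2. Estimate the count of every rectangle by summing over its dyadic decomposition.
3. By linear programming, find a nonnegative $N\times N$ matrix $\widehat A$ with total $n$ whose rectangle sums have the smallest maximum deviation from these estimates.
4. Return the MIC of $\widehat A$.

**Mechanism 2 (MICr-Tree).** The lines of all master grids together divide each side of $L$ into at most $cB^2$ intervals. Replace each coordinate by the index of its interval, run steps 1–3, and return the MICr of $\widehat A$ using the original master grids.

**Theorem 6.** *Both mechanisms are $\varepsilon$-private sketches. MIC-Tree has error*
$$
O\big(B\log^{3.5}N\,\log n/(\varepsilon n)\big)
$$
*for MIC. MICr-Tree satisfies the same bound for MICr with $N=O(cB^2)$, accepts arbitrary real data in $L$, and runs in polynomial time.*

Both results are proved in Appendix D. For $B=n^\alpha$, the error of MICr-Tree vanishes for every $\alpha<1$. The published accuracy guarantee for MICr-Geom requires $\alpha<1/2$.

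Combining the upper and lower bounds answers our question.

**Corollary 7.** *Fix $\varepsilon$ and $\alpha\in(0,1)$. Let $B=\lfloor n^\alpha\rfloor$ and $B^5\le N\le n^{O(1)}$. On $[N]^2$, the errors are as follows.*

| Statistic | Output perturbation | Best $\varepsilon$-private sketch |
|---|---|---|
| Hardest fixed grid with at most $B$ cells | $O(\log n/n)$ | $\Theta(\sqrt B\log n/n)$ |
| MIC | $O(\log n/n)$ | $\Omega(B\sqrt{\log n}/n)$ and $O(B\log^{4.5}n/n)$ |

## 6 Related Work

Lazarsfeld et al. (2022) give mechanisms for private MIC but no lower bounds. Square-root lower bounds are known for pan-private inner products and distinct counts (Mir et al., 2010) and for two-party Hamming distance (McGregor et al., 2010). Theorem 4 adapts this type of argument. The observation that input bits remain unpredictable given a private transcript, which Theorem 3 also uses, is from McGregor et al.

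Cheu and Ullman (2021) separate central privacy from pan-privacy and robust shuffle privacy on high-dimensional problems with independent samples. Theorem 2 concerns one numeric attribute and one bit, and its hardness comes from dependence between records.

Hiding a bit in many parities is familiar from Boolean hidden hypermatching (Verbin and Yu, 2011), and Li and Woodruff (2016) detect such a bit through an alternating binomial sum. We borrow both ideas. Those works, like the streaming XOR lemma of Assadi and N (2021), restrict memory. Theorem 3 allows unlimited memory and uses only privacy.

Our upper bounds use established tools: bias correction, tree aggregation (Dwork et al., 2010a; Chan et al., 2011), and fitting consistent counts (Barak et al., 2007). Liu and Talwar (2019) discuss the general privacy cost of returning the best of several private outputs. Theorem 1 shows that MICr-Geom incurs this cost.

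## 7 Discussion and Future Work

For MIC, giving up access to the raw data costs a factor of about $B$ in worst-case accuracy. The separation does not depend on computational assumptions. The hard datasets have binary labels, so (3) is attained on them in polynomial time. For general data, the last step of MIC-Tree uses exhaustive search.

The bounds are asymptotic, their constants are not optimized, and we have not evaluated the mechanisms experimentally. They concern the MIC of a given dataset, and samples from smooth distributions may be easier. We leave open the exact logarithmic factors for MIC and the exponent of $B$ for MICr, which lies between $1/2$ and $1$.

# Appendices

## A MICr-Geom Details

**Proof (of Theorem 1).** The upper bound follows from composition. For the lower bound, let $D$ have all its points at one corner of $L$. Let $D'$ move one point to the opposite corner. Put $\rho=e^{-\varepsilon/2}$.

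All scores computed from a noisy matrix vanish exactly when it has rank at most one. (We give the zero matrix score zero.) Indeed, if they vanish, then the mutual information vanishes for each single cut on the optimized axis. Every prefix sum along that axis is then proportional to the total. The converse is immediate. So the output is zero exactly when all $J$ matrices have rank at most one.

Fix one noisy matrix $(\hat a_{ij})$, indexed so that $(1,1)$ is the occupied corner. Call the rest of the first row and column the *border*, and the remaining entries the *interior*. The moved point lies in the interior.

An entry with true count $f\in\{0,1\}$ is zero with probability $\rho^f/(1+\rho)$. It takes any specified value with probability at most $1/(1+\rho)$.

Under $D$, let $\pi\ge2^{-cB^2}$ be the probability that the interior vanishes. Let $\beta\ge2^{-cB}$ be the probability that the border vanishes in the first row or in the first column. The intersection $\mathcal Z$ of these events implies rank at most one, and
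$$
\Pr_D(\mathcal Z)=\beta\pi,\qquad \Pr_{D'}(\mathcal Z)=\rho\beta\pi .
$$

Now suppose, under $D'$, that the rank is at most one and $\mathcal Z$ fails. The case $\hat a_{11}=0$ has probability at most $\rho^{n-1}$. Otherwise $\hat a_{ij}=\hat a_{i1}\hat a_{1j}/\hat a_{11}$ throughout the interior, and some interior entry is at least 1. Hence either $\hat a_{11}<n/2$ or some border entry is at least $\sqrt{n/2}$. Given the corner and border, the interior takes its required values with probability at most $\pi$.

The total probability of these cases is at most
$$
\rho^{n-1}+2\pi\big(\rho^{n/2-1}+cB\rho^{\sqrt{n/2}}\big)\le\beta\pi\,e^{-\Omega(\sqrt n)},
$$
since $B=o(\sqrt n)$. Multiplying over the independent matrices gives
$$
\frac{\Pr_{D'}(\text{output}=0)}{\Pr_D(\text{output}=0)}\le\big(\rho+e^{-\Omega(\sqrt n)}\big)^J=e^{-J\varepsilon/2+o(1)}.\qquad\blacksquare
$$

## B MIC Lower Bound Details

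We describe the hard datasets and derive Theorem 2 from Theorem 3 and two lemmas. We then prove those three statements.

The cost $C$ is symmetric, concave, nondecreasing in each argument, and homogeneous of degree one. It satisfies $C(a,0)=0$, $C(a,a)=2a$, and
$$
a\log(1+b/a)\le C(a,b)\le a\log\big(e(1+b/a)\big).\tag{4}
$$

### B.1 The Hard Datasets

Set
$$
\ell=\lfloor B/2\rfloor,\quad K=\lfloor(\ell-1)/2\rfloor,\quad M=\lfloor n/\ell\rfloor,\quad g=\lfloor1/\varepsilon\rfloor,\quad r=\lfloor4\log B\rfloor,
$$
and let $\sigma=g(r+1)$ and $\Lambda=\log(M/\sigma)$. The hypotheses give
$$
\frac M\sigma\ge\frac{\varepsilon n}{5B\log B}\ge64,\qquad \Lambda\ge\max\Big\{6,\ \frac12\log\frac{\varepsilon n}{B\log B}\Big\}.\tag{5}
$$

Draw $u_1,\dots,u_r$ and $v$ as in Theorem 3, together with an independent uniform bit $\theta$. Define
$$
w=p\oplus(\theta,\dots,\theta),\qquad m=\sum_jv_j,\qquad s^*=\lfloor(m+1)/2\rfloor,\qquad R=gs^*.
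$$
The threshold and its successive midpoints are
$$
z=\sum_{j=1}^r v_j2^{r-j},\qquad z_j=2^{r-j}+\sum_{j'<j}v_{j'}2^{r-j'}.
$$
Thus $z_j$ depends only on $v_{<j}$, and $z_j\le z$ exactly when $v_j=1$.

Place $K$ gadgets consecutively on the $x$-axis, each with positions $0,\dots,2^{r+1}+1$. The first position of a gadget is its *left anchor*, which receives only label 0. The last is its *right anchor*, which receives only label 1. After the gadgets, place $\ell-2K\in\{1,2\}$ further anchors, continuing the alternation of labels. This uses at most $K(2^{r+1}+2)+2\le B^5$ positions.

The points arrive in the following order.

- **Phase 0.** Each gadget anchor receives $M-\sigma$ points. The further anchors share $n-2KM$ points in a fixed way, each receiving at least $M$.
- **Phase $j$, for $1\le j\le r$.** Gadget $i$ receives $g$ points with label 1. They go to position $2z_j+1$ if $u_{j,i}=1$, and to the right anchor otherwise.
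- **Final phase.** Gadget $i$ receives $g$ points with label 1, at position 1 if $w_i=1$ and at the right anchor otherwise. It also receives $R$ points with label 0 at position $2z+2$, and $\sigma-R$ points at the left anchor.

There are $n$ points in total, and Phase 0 contains $n-2K\sigma\ge n/2$ of them. The label totals $n_0,n_1$ are deterministic. Read from left to right, the labels in gadget $i$ are
$$
0^{M-R}\,1^{gs_i}\,0^R\,1^{M-gs_i},\qquad s_i=w_i+\sum_jv_ju_{j,i},\tag{6}
$$
where $R\le\sigma$ and $gs_i\le\sigma$.

Given $(v,\theta)$, the $s_i$ are independent. Each has the distribution $\mathrm{Bin}(m+1,1/2)$ conditioned on having parity $\theta$. Define
$$
F(s)=C\big(g\min\{s,s^*\},M\big),\qquad \bar F_\theta=\mathbb E[F(s_i)\mid v,\theta].
$$

**Lemma 8.** *Every dataset constructed above satisfies*
$$
n\,\mathrm{MIC}(D,B)=C(n_0,n_1)-\sum_{i=1}^KF(s_i).
$$

**Lemma 9.** *If $m\ge4$, then $|\bar F_0-\bar F_1|\ge\gamma$, where $\gamma=g\Lambda/(6\sqrt r)$.*

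### B.2 Proof of Theorem 2

Suppose a state-private algorithm has error less than $K\gamma/(4n)$. We show that its output both reveals and hides $\theta$. All $o(1)$ terms below tend to zero as $B\to\infty$, uniformly in the other parameters.

*Accuracy reveals $\theta$.* By (4) and (5), $0\le F\le2\sigma\Lambda$. Chebyshev's inequality gives
$$
\Pr\Big(\Big|\sum_iF(s_i)-K\bar F_\theta\Big|>\frac{K\gamma}4\ \Big|\ v,\theta\Big)\le\frac{576\,r(r+1)^2}{K}=o(1).
$$
Also $\Pr(m<4)=o(1)$. Given $v$ and the output, use Lemma 8 to estimate $\sum_iF(s_i)$, and choose the nearer of $K\bar F_0$ and $K\bar F_1$. By Lemma 9, this recovers $\theta$ with probability at least $3/4-o(1)$.

*Privacy hides $\theta$.* Let $W^j$ be the state after Phase $j$. The points of that phase depend only on $(u_j,v_{<j})$, and flipping $u_{j,i}$ replaces $g$ of them. So Theorem 3 applies with $\varepsilon_0=1$ and $\delta_0=e\delta/\varepsilon$. Since $(1-1/(2e))^4<1/2$ and $K\le B/4$,
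$$
K-H(p\mid W^r,v)\le o(1)+e/400\le0.01
$$
for large $B$.

Let $U$ be an independent uniform vector in $\{0,1\}^K$. By Pinsker's inequality, $(W^r,v,p)$ is within total variation distance $0.06$ of $(W^r,v,U)$. The bit $\theta$ is independent of $(W^r,v,p)$, so the same is true of $(W^r,v,w)$ under either value of $\theta$. The output is a randomized function of this last triple. Hence no rule using $v$ and the output recovers $\theta$ with probability above $0.56$.

These conclusions conflict for large $B$, so the error is at least $K\gamma/(4n)$. The theorem follows from $K=\Omega(B)$, $g\ge1/(2\varepsilon)$, and (5). $\blacksquare$

### B.3 Proof of Lemma 8

First consider a single gadget with one cut between its anchors, and write $S=gs_i$. As the cut moves through a run of (6), the total cost is concave in its position. It is therefore at least the smallest of its values at the four run ends:
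$$
C(R,M),\qquad C(M-R,S)+C(R,M-S),\qquad C(M,S),\qquad C(M,M).
$$
With $b=\min\{R,S\}$, the second value is at least $2C(b,M/2)=C(2b,M)\ge C(b,M)$. So the minimum is $C(b,M)=F(s_i)$. It is attained by cutting just after the left anchor or just after position $2z+2$.

Using this cut in each gadget, and separating the gadgets and the further anchors, gives $\ell$ columns of total cost $\sum_iF(s_i)$. By (2), it remains to show that no partition is cheaper.

There are $\ell$ anchors, with alternating labels and at least $M/2$ points each. Consider a partition with at most $\ell-1$ cuts, and suppose that $\nu$ of the $\ell-1$ gaps between consecutive anchors are uncut. Then at most $\nu$ gaps contain two or more cuts.

Call a gadget *clean* if its own gap contains exactly one cut and every neighboring gap is cut. An uncut gap spoils at most two gadgets, and a multiply cut gap spoils at most one. So at most $3\nu$ gadgets are not clean. A clean gadget occupies two columns of its own, which cost at least $F(s_i)$. For every gadget, (4) and (5) give
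$$
F(s_i)\le C(M/64,M)<M/8 .
$$

A column containing $j\ge1$ uncut gaps contains $j+1$ consecutive anchors. It thus has at least $jM/4$ points of each label, and costs at least $jM/2$. Such a column does not belong to a clean gadget. The total cost is therefore at least
$$
\sum_iF(s_i)-\frac{3\nu M}8+\frac{\nu M}2\ \ge\ \sum_iF(s_i).\qquad\blacksquare
$$

### B.4 Proof of Lemma 9

Write $\Delta_s=F(s)-2F(s+1)+F(s+2)$. Applying Pascal's rule twice gives
$$
\bar F_0-\bar F_1=2^{-m}\sum_{s=0}^{m+1}(-1)^s\binom{m+1}sF(s)=2^{-m}\sum_{s=0}^{m-1}(-1)^s\binom{m-1}s\Delta_s .
$$
Let $f(s)=C(gs,M)$. There are three cases.

1. If $s\ge s^*$, then $\Delta_s=0$.

2. If $s=s^*-1=\lfloor(m-1)/2\rfloor$, concavity gives
$$
|\Delta_s|=f(s^*)-f(s^*-1)\ge f'(s^*)=g\log\big(1+M/(gs^*)\big)\ge g\Lambda .
$$
The binomial coefficient of this term is central, so it is at least $2^{m-1}/\sqrt{2m}$.

3. If $s<s^*-1$, then $\Delta_s$ is a second difference of the concave function $f(s)=\psi(gs+M)-\psi(gs)-\psi(M)$. The first summand is convex. Hence, with $x=1/(s+1)$,
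$$
|\Delta_s|\le\frac gx\big[\psi(1+x)+\psi(1-x)\big]\le\frac{2g}{s+1}.
$$
For the last step, the bracket is a power series in $x^2$ with nonnegative coefficients and no constant term. It equals 2 at $x=1$, so it is at most $2x^2$.

Finally, $\sum_s\binom{m-1}s/(s+1)\le2^m/m$. Using $4\le m\le r$ and $\Lambda\ge6$, we obtain
$$
|\bar F_0-\bar F_1|\ge\frac{g\Lambda}{2\sqrt{2m}}-\frac{2g}m\ge\frac{g\Lambda}{\sqrt m}\Big(\frac1{2\sqrt2}-\frac16\Big)\ge\gamma.\qquad\blacksquare
$$

### B.5 Proof of Theorem 3

Put $\lambda=1-e^{-\varepsilon_0}/2$. We apply the following inequality one coordinate at a time.

**Lemma 10.** *Let $X,Y$ be jointly distributed bits, and let $\mu_b=\Pr(X=b)$. Then*
$$
1-\frac{H(Y)+H(Y\oplus X)}2\le\lambda\big(1-H(Y\mid X)\big)+(1-\lambda)\sum_{b=0}^1(\mu_b-e^{\varepsilon_0}\mu_{1-b})_+ .
$$

We first deduce the theorem. Define
$$
\Phi_j=K-H\Big(\bigoplus_{j'\le j}v_{j'}u_{j'}\ \Big|\ W^j,v_{\le j}\Big),\qquad \Phi_0=K .
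$$
Fix $j\ge1$, and abbreviate
$$
X=u_j,\qquad Y=\bigoplus_{j'<j}v_{j'}u_{j'},\qquad V=(W^j,v_{<j}).
$$
The bit $v_j$ is uniform and independent of $(X,Y,V)$, so
$$
\Phi_j=K-\tfrac12\big[H(Y\mid V)+H(Y\oplus X\mid V)\big].
$$

Let $T_i=(V,Y_{<i},X_{-i})$, where $X_{-i}$ omits coordinate $i$. Both $Y_{<i}$ and $(Y\oplus X)_{<i}$ are functions of $T_i$. The chain rule, and the fact that conditioning reduces entropy, give
$$
\Phi_j\le\sum_{i=1}^K\Big(1-\frac{H(Y_i\mid T_i)+H(Y_i\oplus X_i\mid T_i)}2\Big).\tag{7}
$$

The variables $(u_{<j},v_{<j},X_{-i})$ are independent of $X_i$, and they determine every component of $T_i$ except $W^j$. Averaging the privacy hypothesis over them shows that the distributions of $T_i$ given $X_i=0$ and given $X_i=1$ are $(\varepsilon_0,\delta_0)$-close. So the posterior probabilities $\mu_b=\Pr(X_i=b\mid T_i)$ satisfy
$$
\mathbb E(\mu_b-e^{\varepsilon_0}\mu_{1-b})_+=\sup_A\big[\Pr(X_i=b,\,T_i\in A)-e^{\varepsilon_0}\Pr(X_i=1-b,\,T_i\in A)\big]\le\frac{\delta_0}2 .
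$$

Apply Lemma 10 conditionally on $T_i$ in each term of (7). Since $(T_i,X_i)$ consists of $(V,X,Y_{<i})$, the chain rule yields
$$
\Phi_j\le\lambda\big(K-H(Y\mid V,X)\big)+(1-\lambda)K\delta_0 .
$$

Given $(W^{j-1},v_{<j})$, the pair $(W^j,X)$ is independent of $Y$. Hence
$$
H(Y\mid V,X)\ge H(Y\mid W^{j-1},v_{<j})=K-\Phi_{j-1}.
$$
Thus $\Phi_j\le\lambda\Phi_{j-1}+(1-\lambda)K\delta_0$, and iterating gives $\Phi_r\le K(\lambda^r+\delta_0)$. $\blacksquare$

**Proof (of Lemma 10).** Fix the conditional distributions of $Y$ given $X$, choosing arbitrarily if some $\mu_b=0$. Put $a_b=1-H(Y\mid X=b)\in[0,1]$. The left side of the lemma is convex in the distribution of $X$.

If $X=b$ surely, the left side equals $a_b$. If $X$ is uniform, then
$$
H(Y)+H(Y\oplus X)\ge H(X,Y)=2-(a_0+a_1)/2,
$$
so the left side is at most $(a_0+a_1)/4$.

In general, let $q=\min_b\mu_b$, and let $b^*$ be a most likely value of $X$. The distribution of $X$ is a mixture of the uniform distribution, with weight $2q$, and the point mass at $b^*$. The left side is therefore at most
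$$
\tfrac q2(a_0+a_1)+(1-2q)a_{b^*}=\sum_b\mu_ba_b-\tfrac12\sum_bq\,a_b .
$$
For each $b$,
$$
q\ge\min\{e^{-\varepsilon_0}\mu_b,\ \mu_{1-b}\}=e^{-\varepsilon_0}\big[\mu_b-(\mu_b-e^{\varepsilon_0}\mu_{1-b})_+\big].
$$
Substitute this bound, and use $0\le a_b\le1$ and $\sum_b\mu_ba_b=1-H(Y\mid X)$. $\blacksquare$

## C MICr Lower Bound Details

**Proof (of Theorem 4).** Take $\ell,K,g$ as in Appendix B.1, but now set $M=\lfloor n/B\rfloor\ge g$. All points lie at the horizontal centers of the $\ell$ equal columns of $L$, on its bottom edge (label 0) or top edge (label 1).

Fix any $2\times\ell$ grid $G$ searched by MICr. It separates all the coordinate values in use, so by data processing $\mathrm{MICr}=I^\star(D|_G)=I(D|_G)$.

Draw independent uniform $u,w\in\{0,1\}^K$, and send the points in three phases.

1. Put $n-K(M+g)\ge n/2$ zeros in column $\ell$.
2. For each $1\le i\le K$, put $g$ ones in column $2i-1+u_i$. Call the resulting state $W$.
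3. For each $1\le i\le K$, put $M$ zeros in column $2i-1+w_i$.

Writing $d_H$ for Hamming distance, we have
$$
nI(D|_G)=C(n-Kg,Kg)-C(g,M)\big(K-d_H(u,w)\big).
$$
An algorithm with error $\eta$ thus estimates $d_H(u,w)$ within $\tau=\eta n/C(g,M)$, with probability at least $3/4$.

Let $u'$ be a fresh sample from the distribution of $u$ given $W$. Conditionally on $W$, $w$, and the output, $u$ and $u'$ are independent and identically distributed. By Jensen's inequality, the estimate is within $\tau$ of both $d_H(u,w)$ and $d_H(u',w)$ with probability at least $9/16$. Hence
$$
\Pr\big(|d_H(u,w)-d_H(u',w)|\le2\tau\big)\ge9/16.\tag{8}
$$

By group privacy, every guess of $u_i$ from $(W,u_{-i})$ fails with probability at least $(1-e\delta/\varepsilon)/(1+e)$. The binary entropy satisfies $h(q)\ge2q$ for $q\le1/2$, so
$$
H(u\mid W,u')=H(u\mid W)\ge\sum_iH(u_i\mid W,u_{-i})\ge0.53K .
$$
Let $\pi=\Pr(d_H(u,u')\le K/1000)$. A Hamming ball of this radius has at most $2^{h(0.001)K}\le2^{0.012K}$ elements. Therefore
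$$
0.53K\le1+0.012\pi K+(1-\pi)K,
$$
which gives $\pi\le1/2$ for large $K$.

Given $(u,u')$, the difference in (8) is a sum of $d_H(u,u')$ independent uniform signs. Such a sum has at most $2\tau+1$ possible values in $[-2\tau,2\tau]$, each with probability at most $d_H(u,u')^{-1/2}$. So (8) implies
$$
\frac9{16}\le\frac12+\frac{2\tau+1}{\sqrt{K/1000}},
$$
and $\tau=\Omega(\sqrt B)$. Finally, (4) gives $C(g,M)\ge\log(\varepsilon n/B)/(2\varepsilon)$. $\blacksquare$

## D Sketch Mechanism Details

### D.1 Proof of Proposition 5

The cell, row, and column counts in (1) number at most $2B$ and have joint $\ell_1$ sensitivity at most 6. Add independent noise to each, with mass function
$$
P(z)=\frac{1-\rho}{1+\rho}\rho^{|z|},\qquad \rho=e^{-\varepsilon/6}.
$$
This is an $\varepsilon$-private sketch. With $\beta=\rho/(1-\rho)^2$, direct substitution gives
$$
P(z)-\beta\big[P(z+1)-2P(z)+P(z-1)\big]=\mathbf 1\{z=0\}.
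$$
Extend $\psi$ from $\{0,\dots,n\}$ to $\mathbb Z$ by clamping its argument. The identity shows that
$$
\tilde\psi(y)=\psi(y)-\beta\big[\psi(y+1)-2\psi(y)+\psi(y-1)\big],
$$
evaluated at a noisy count, is unbiased for $\psi$ of the true count.

For fixed $\varepsilon$, the function $\tilde\psi$ is $O(\log n)$-Lipschitz, so each such estimate has variance $O(\log^2n)$. Substitute these independent estimates into (1) and apply Chebyshev's inequality. $\blacksquare$

### D.2 Proof of Theorem 6

Each point belongs to $(d+1)^2$ dyadic rectangles. The counts therefore have $\ell_1$ sensitivity at most $2(d+1)^2$, which proves privacy.

Let $b=2(d+1)^2/\varepsilon$. The error $X$ in a rectangle estimate is a sum of at most $4d^2$ independent Laplace variables of scale $b$. Each has moment generating function at most $e^{2b^2t^2}$ for $|t|\le1/(2b)$. Taking $t=1/(2b\sqrt d)$ and $\tau=20bd^{3/2}$ gives
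$$
\Pr(|X|>\tau)\le2e^{2d-10d}.
$$
There are at most $2^{4d}$ rectangles, so all estimates are within $\tau$ with probability at least $3/4$.

On this event the true count matrix is a candidate in step 3 with deviation at most $\tau$. Every rectangle sum of $\widehat A$ is then within $2\tau$ of the truth. So on every grid with at most $B$ cells, the two normalized count matrices are within $\ell_1$ distance $\xi=2B\tau/n$.

If $\xi>1/2$, the claimed bound is trivial. Otherwise, two distributions on at most $B$ outcomes within $\ell_1$ distance $\xi$ have entropies within $\xi\log(B/\xi)$ of each other (Cover and Thomas, 2006, Theorem 17.3.3). Applying this to the joint distribution and both marginals, every grid's score changes by at most
$$
3\xi\log(B/\xi)\le3\xi\log n=O\big(Bd^{3.5}\log n/(\varepsilon n)\big).
$$
The same bound holds for the maximum over any family of these grids, and hence for MIC and MICr.

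For MICr-Tree, passing to interval indices preserves all master counts, and padding to a power of two gives $N=O(cB^2)$. The linear program has polynomial size, and OptimizeAxis performs the final search in polynomial time. $\blacksquare$
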